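\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LDP}{\operatorname{LDP}}
\newcommand{\tr}{\operatorname{Tr}}

\title{Local Differential Privacy of a Quantum Channel\\ and Its Complement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally differentially private quantum channel protects its input from the receiver, but it also leaves a state in its environment. We ask how private the two can be at the same time. We show that the smallest $\delta$ for which a channel and its complement are both $(\epsilon,\delta)$-private is $\Theta(e^{-2\epsilon})$, with constants independent of the input dimension. This is quadratically smaller than what a measurement in a random basis achieves. For qubit inputs we also find the trade-off between unequal privacy parameters. In particular, the environment of an $\epsilon$-private channel can certify a suitable input against an alternative, with no false positives, from $O(e^{2\epsilon})$ samples, and this is optimal. Finally, the output R\'enyi divergences of order $\alpha$ can be bounded on both sides if and only if $\alpha<3$.
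\end{abstract}

\section{Introduction}

Local differential privacy limits how well the inputs of a channel can be discriminated from its outputs. In terms of the hockey-stick divergence $E_\gamma(\rho\|\sigma)=\tr(\rho-\gamma\sigma)_+$, the \emph{privacy profile} of a quantum channel $\cA$ is
\begin{align}
\delta_{\cA}(\gamma):=\max_{\rho,\sigma}E_\gamma(\cA(\rho)\|\cA(\sigma)),\qquad\gamma\ge1 .
\end{align}
The channel is $(\epsilon,\delta)$-private if $\delta_\cA(e^\epsilon)\le\delta$, and $\LDP_\epsilon$ denotes the class with $\delta=0$~\cite{HRF}. Cheng, Hirche and Rouz\'e~\cite{CHR}, and independently Nuradha and Wilde~\cite{NW}, bounded the number of samples that the receiver of such a channel needs for hypothesis testing.

There is a second party who could run the test. Whatever the channel discards is described by the complementary channel $\cA^c$. The mechanism of~\cite{CHR} is a Helstrom measurement followed by randomized response, and its environment keeps a perfect record of the measurement outcome. Could a better mechanism be private towards its environment as well?

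For perfect privacy the answer is no. This is known from secret sharing~\cite{CGL}, and as the no-hiding~\cite{BP} and no-masking~\cite{MPSS} theorems. Their robust versions~\cite{KSW,HW,LM} are the closest earlier work. They concern channels whose outputs are close to each other in norm or fidelity, which corresponds to small $\epsilon$. The same regime appears in the recent theorem of Bhalerao, Nuradha and Leditzky~\cite{BNL}. It says that channels in $\LDP_\epsilon$ with input dimension $d$ and $e^\epsilon\le d/(d-1)$ break entanglement, so their environment can reproduce their output.

Large $\epsilon$ is different. Measure the input in a Haar-random basis, and give the basis and the outcome to both parties. Both profiles then equal
\begin{align}\label{eq:bench}
\EE(x-\gamma y)_+=\frac1{1+\gamma},
\end{align}
where $x,y$ are independent standard exponential variables. So both outputs can have trace-distance diameter $1/2$. Membership in $\LDP_\epsilon$ only bounds this diameter by $(e^\epsilon-1)/(e^\epsilon+1)$~\cite{CHR}. Hence a no-masking bound on the larger of the two diameters gives no obstruction once $e^\epsilon\ge3$. We are not aware of an earlier trade-off that holds for all $\epsilon$.

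Our main result is that every channel with $d\ge2$ satisfies
\begin{align}\label{eq:main}
e^{\epsilon'}\,\delta_\cA(e^\epsilon)+e^{\epsilon}\,\delta_{\cA^c}(e^{\epsilon'})\ \ge\ \frac1{76}\,e^{-\min\{\epsilon,\epsilon'\}},\qquad\epsilon,\epsilon'\ge0,
\end{align}
and that this is sharp up to the constant in two senses. First, for every $d\ge2$ and $\epsilon\ge0$,
\begin{align}\label{eq:sym}
\inf_{\cA}\ \max\{\delta_\cA(e^\epsilon),\,\delta_{\cA^c}(e^\epsilon)\}\ \asymp\ e^{-2\epsilon}.
\end{align}
Second, for qubit inputs, $\epsilon\ge0$ and $\epsilon'\ge\log2$,
\begin{align}\label{eq:pure}
\inf_{\cA\in\LDP_\epsilon}\delta_{\cA^c}(e^{\epsilon'})\ \asymp\ e^{-\epsilon-\min\{\epsilon,\epsilon'\}} .
\end{align}
Here $\asymp$ and $\lesssim$ hide universal constants. The right side of~\eqref{eq:pure} does not vanish as $\epsilon'\to\infty$. Thus the environment of a private channel can always exclude some input with certainty, with probability at least of order $e^{-2\epsilon}$. We translate this into sample complexity in Section~\ref{sec:testing}. In Section~\ref{sec:renyi} we use the integral representations of~\cite{HT} to locate the threshold $\alpha=3$ for R\'enyi divergences.

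The converse is a quantitative form of the classical proof, by Liouville's theorem, that every bounded operator has nonempty spectrum. Privacy of one party supplies an approximate resolvent near each point of the Bloch sphere, and privacy of the other forces these resolvents to agree. Most of the work lies in achievability. To beat~\eqref{eq:bench}, we record measurement outcomes in non-orthogonal states. Their amplitudes then add coherently, so that a fraction $1/\gamma$ of the outcomes carries only a fraction $1/\gamma^2$ of the probability.

We do not optimize constants. We also leave open the analogue of~\eqref{eq:pure} for $d\ge3$, where we prove only the lower bound.

\section{Preliminaries}

\subsection{Notations}

Inputs have finite dimension $d\ge2$. A channel is given by an isometry $V:\mathbb C^d\to B\otimes B'$ through $\cA(\rho)=\tr_{B'}V\rho V^*$ and $\cA^c(\rho)=\tr_BV\rho V^*$. The profile of $\cA^c$ does not depend on the choice of $V$. The spaces $B,B'$ are finite-dimensional, except that Sections~\ref{sec:pur}, \ref{sec:conv} and~\ref{sec:renyi} allow separable Hilbert spaces.

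We write $\cA(\psi)$ for $\cA(|\psi\rangle\langle\psi|)$, and $u_B$ for the reduced operator of a vector $u\in B\otimes B'$, which need not be normalized. We often view $u$ as a matrix $M$. Its reduced operators on the row and column systems are then $MM^*$ and $(M^*M)^T$. Multiplying $M$ from the right is the action of an operator of the same norm on the column system. Operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and logarithms are natural.

\subsection{Divergences and distance measures}

For positive trace-class operators, $E_\gamma(\rho\|\sigma)=\max_{0\le\Lambda\le I}\tr\Lambda(\rho-\gamma\sigma)$. For fixed $\Lambda$, the quantity $\tr\cA^*(\Lambda)(\rho-\gamma\sigma)$ is maximized by a top and a bottom eigenvector of $\cA^*(\Lambda)$. Hence, as in~\cite{HRF},
\begin{align}\label{eq:orth}
\delta_\cA(\gamma)=\max_{\psi\perp\phi}E_\gamma(\cA(\psi)\|\cA(\phi)),
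\end{align}
where $\psi,\phi$ are unit vectors. In finite dimension, $E_\gamma(\rho\|\sigma)$ decreases as $\gamma\to\infty$ to $E_\infty(\rho\|\sigma)$, the weight of $\rho$ on the kernel of $\sigma$.

For $\alpha>1$, the Hellinger divergence of Hirche and Tomamichel~\cite{HT} is
\begin{align}\label{eq:H}
H_\alpha(\rho\|\sigma)=\alpha\int_1^\infty\Big(\gamma^{\alpha-2}E_\gamma(\rho\|\sigma)+\gamma^{-\alpha-1}E_\gamma(\sigma\|\rho)\Big)d\gamma .
\end{align}
The associated R\'enyi divergence is $\frac1{\alpha-1}\log(1+(\alpha-1)H_\alpha)$.

\section{Privacy in terms of purifications}\label{sec:pur}

All our bounds use the following dictionary. One party has a small hockey-stick divergence when the other can approximately convert one purification into the other with a bounded operator. The first half is a form of the smoothing argument of Datta and Renner~\cite{DR}.

\begin{lemma}\label{lem:fact}
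Let $u,v\in B\otimes B'$ and $\gamma\ge1$.
\begin{enumerate}
\item There is an operator $T$ on $B'$ with $\|T\|\le\sqrt\gamma$ and $\|u-Tv\|^2\le E_\gamma(u_B\|v_B)$. It depends measurably on $(u,v)$, and multiplying $u$ by a phase multiplies $T$ by the same phase.
\item If $T$ acts on $B'$ and $2\|T\|^2\le\gamma$, then $E_\gamma(u_B\|v_B)\le2\|u-Tv\|^2$.
\end{enumerate}
The same holds with $B$ and $B'$ exchanged.
\end{lemma}

\begin{proof}
Write $u,v$ as matrices $M,N$ with rows indexed by $B$. Put $\Delta=(MM^*-\gamma NN^*)_+$ and $G=\gamma NN^*+\Delta$, so that $G\ge MM^*$. By Douglas' lemma~\cite{Douglas}, $XX^*\le G$ implies $X=G^{1/2}C$ for a unique contraction $C$ with range in the support of $G$. Let $C_0,C_1,C_2$ be these contractions for $X=M,\sqrt\gamma N,\Delta^{1/2}$. Then $C_1C_1^*+C_2C_2^*$ is the support projection of $G$, and therefore
\[
M=N\,(\sqrt\gamma\,C_1^*C_0)+\Delta^{1/2}C_2^*C_0 .
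\]
The bracket defines $T$, and the last term has squared Hilbert--Schmidt norm at most $\tr\Delta$. Each contraction is the strong limit of $(G+I/k)^{-1/2}X$ as $k\to\infty$, which gives measurability. A phase in $u$ affects only $C_0$.

For the second claim, a test $\Lambda$ on $B$ commutes with $T$. Hence $\|\Lambda^{1/2}u\|^2\le2\|T\|^2\|\Lambda^{1/2}v\|^2+2\|u-Tv\|^2$.
\end{proof}

\section{Locally differentially private complementary channels}

From now on $\gamma=e^\epsilon$ refers to the receiver and $\gamma'=e^{\epsilon'}$ to the environment. The estimates for the first two constructions are proved in the appendix.

\subsection{Achieving the optimal trade-off}

\subsubsection{Pure privacy for a qubit}

Let $a,b$ be the annihilation operators of two bosonic modes. For $\psi=(\psi_0,\psi_1)\in\mathbb C^2$ put
\begin{align}
D_\psi=\psi_0X+\psi_1Y,\qquad X=a^*+b,\qquad Y=b^*-a .
\end{align}
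Fix an integer $L\ge1$ and a real number $K\ge L$. Let $B$ be spanned by the states with $2j$ bosons and $B'$ by those with $2j+1$ bosons, where $0\le j\le L$. Then $D_\psi$ maps $B$ to $B'$. Let $\mathsf b$ on $B$ and $\mathsf e$ on $B'$ act on the $j$-th level as
\begin{align}
b_j=\frac{\beta_j\,(L+1-j)^2}{(j+1)^2},\qquad e_j=\frac{\pi_j}{j+1},
\end{align}
where $\beta_0=L$, $\pi_0=K$, and $\beta_j=\pi_j=1$ for $j\ge1$. The two large weights at $j=0$ produce the gain over~\eqref{eq:bench}.

\begin{proposition}\label{prop:qubit}
The map $\psi\mapsto M_\psi=\mathsf e^{1/2}D_\psi\mathsf b^{1/2}$ is a multiple of an isometry. The resulting channel with output $B$ satisfies
\[
\delta_\cA(16KL)=0,\qquad\delta_{\cA^c}(128L^2)\le\frac{264}{KL^3}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:qubit}.

\begin{theorem}[Achievability I]\label{thm:ach1}
For all $\gamma\ge1$ and $\gamma'\ge2$ there is a channel with qubit input such that
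\[
\delta_\cA(\gamma)=0,\qquad\delta_{\cA^c}(\gamma')\lesssim\frac1{\gamma\min\{\gamma,\gamma'\}} .
\]
\end{theorem}

\begin{proof}
Let $\gamma_0=\min\{\gamma,\gamma'\}$. If $\gamma_0\ge128$, apply Proposition~\ref{prop:qubit} with $L=\lfloor\sqrt{\gamma_0/128}\rfloor$ and $K=\gamma/(16L)\ge L$.

Otherwise take the depolarizing channel that applies each nontrivial Pauli operator with probability $p=1/(2+2\gamma)$. Its outputs have spectrum in $[2p,1-2p]$, so $\delta_\cA(\gamma)=0$. Its dilation has the form
\begin{align}\label{eq:depol}
V\psi=\sqrt{1-3p}\ \psi\otimes|0\rangle+w_\psi,\qquad w_\psi\perp B\otimes|0\rangle,\qquad\|w_\psi\|^2=3p .
\end{align}
A unitary $U$ on $B$ with $U\phi=\psi$ gives $\|V\psi-UV\phi\|^2\le12p$. Lemma~\ref{lem:fact} then yields $\delta_{\cA^c}(2)\le12/\gamma$, which suffices because $\gamma_0<128$.
\end{proof}

\subsubsection{Equal privacy in arbitrary dimension}

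Fix an integer $J\ge0$. Take $2^J$ complete binary trees with levels $0,\dots,J$, and join them under a common root at level $-1$. Level $l\ge0$ has $2^{J+l}$ nodes, and there are $n=4^J$ leaves. Attach an independent standard complex Gaussian vector $G_x\in\mathbb C^d$ to each node $x$. If $x$ is at level $l$ and has ancestors $x_{-1},x_0,\dots,x_l=x$, put
\begin{align}
\psi(x)=\langle G_{x_{-1}}|\psi\rangle+\sum_{t=0}^l2^{-t}\langle G_{x_t}|\psi\rangle .
\end{align}
Let $1_x\in\mathbb C^n$ be the indicator of the leaves below $x$, and define
\begin{align}
\mathsf K_l=\sum_{x\text{ at level }l}1_x1_x^T,\qquad
\mathsf K=\mathsf K_{-1}+\sum_{l=0}^J2^{-(J-l)/2}\,\mathsf K_l,\qquad
M_\psi=\mathsf K^{1/2}\operatorname{diag}(\psi(x))_{x\text{ leaf}}\,\mathsf K^{1/2}.
\end{align}
The leaves play the role of measurement outcomes, and $\mathsf K$ is the Gram matrix of the states that record them. The all-ones term $\mathsf K_{-1}$ makes the amplitudes add coherently. The intermediate levels prevent logarithmic losses.

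\begin{proposition}\label{prop:tree}
For all orthonormal $\psi,\phi\in\mathbb C^d$,
\[
\EE\|M_\psi\|_2^2\ge n^2,\qquad\EE\,E_{2n}(M_\psi M_\psi^*\|M_\phi M_\phi^*)\lesssim1 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:tree}.

\begin{theorem}[Achievability II]\label{thm:ach2}
For every $d\ge2$ and $\gamma\ge1$ there is a finite-dimensional channel with input dimension $d$ such that $\cA^c=\cA$ and $\delta_\cA(\gamma)\lesssim\gamma^{-2}$.
\end{theorem}

\begin{proof}
Profiles are at most $1$, so we may assume $\gamma\ge2$. Choose the largest $J$ with $2n\le\gamma$. Draw independent copies $M^{(1)},\dots,M^{(N)}$ of the construction, let $U$ range over the $d^2$ Weyl unitaries, and form the block-diagonal matrix
\[
\widehat M_\psi=\frac1{d\sqrt N}\bigoplus_{k,U}M^{(k)}_{U\psi}.
\]
The average over $U$ gives $\|\widehat M_\psi\|_2^2=Z_N\|\psi\|^2$ with $Z_N$ independent of $\psi$. Thus $V\psi=\widehat M_\psi/\sqrt{Z_N}$ is an isometry. Each $\widehat M_\psi$ equals its transpose, so $\cA^c=\cA$.

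Almost surely, $Z_N$ converges to a limit that is at least $n^2$. The hockey-stick divergence is homogeneous and additive over blocks. The contribution of one copy is continuous on the compact set of orthonormal pairs, and it is bounded by the integrable variable $\max_{\|\psi\|=1}\|M_\psi\|_2^2$. The uniform law of large numbers, Proposition~\ref{prop:tree} and~\eqref{eq:orth} now give $\delta_\cA(2n)\lesssim n^{-2}$ for large $N$. Finally, $n>\gamma/8$.
\end{proof}

\subsection{Optimality of the trade-off}\label{sec:conv}

The converse holds on average over every qubit inside the input. Fix a two-dimensional input subspace and let $(\phi,\psi)$ be a Haar-random orthonormal basis of it. Define
\[
\bar\delta_\cA(\gamma)=\EE\,E_\gamma(\cA(\psi)\|\cA(\phi))\le\delta_\cA(\gamma).
\]

\begin{theorem}[Converse]\label{thm:conv}
For every channel and all $\gamma,\gamma'\ge1$,
\[
\gamma'\,\bar\delta_\cA(\gamma)+\gamma\,\bar\delta_{\cA^c}(\gamma')\ge\frac1{76\min\{\gamma,\gamma'\}} .
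\]
\end{theorem}

\begin{proof}
Abbreviate the two averages by $\bar\delta$ and $\bar\delta'$. By symmetry between $B$ and $B'$, it suffices to prove the lower bound $1/(76\gamma)$.

Let $T$ be the operator on $B'$ given by Lemma~\ref{lem:fact} for $u=V\psi$ and $v=V\phi$. Then $\|T\|\le\sqrt\gamma$ and $\EE\|V\psi-TV\phi\|^2\le\bar\delta$. Put $t=1/(2\sqrt\gamma)$ and rotate the basis:
\[
\xi=\frac{\phi-t\psi}{\sqrt{1+t^2}},\qquad\eta=\frac{t\phi+\psi}{\sqrt{1+t^2}} .
\]
This is a bijection on orthonormal bases that preserves Haar measure. We may therefore regard
\[
R(\xi,\eta):=(I-tT)^{-1}(tI+T)=tI+(1+t^2)\sum_{k\ge1}t^{k-1}T^k
\]
as a function of $(\xi,\eta)$. Since $\|tT\|\le1/2$, we have $\|R\|\le3\sqrt\gamma$. Multiplying $\psi$ by a phase preserves Haar measure and multiplies $T$ by that phase. Hence $\EE T^k=0$ for $k\ge1$, and $\EE R=tI$. Moreover,
\[
RV\xi-V\eta=\frac{(R-tI)V\phi-(tR+I)V\psi}{\sqrt{1+t^2}}=\sqrt{1+t^2}\,(I-tT)^{-1}(TV\phi-V\psi),
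\]
so $\EE\|RV\xi-V\eta\|\le\sqrt{5\bar\delta}$.

The basis $(\xi,-\eta)$ is also Haar-distributed. Consider $Q=R(\xi,\eta)+R(\xi,-\eta)$. When $Q$ is applied to $V\xi$, the two main terms $\pm V\eta$ cancel. Thus
\begin{align}\label{eq:Q}
\EE Q=\gamma^{-1/2}I,\qquad\|Q\|\le6\sqrt\gamma,\qquad\EE\|QV\xi\|\le2\sqrt{5\bar\delta}.
\end{align}

We now use the privacy of $\cA^c$ to replace the random vector $\xi$ by a fixed unit vector $\omega$ in the same subspace. Lemma~\ref{lem:fact} gives $S_0$ on $B$ with $\|S_0\|\le\sqrt{\gamma'}$ and $\EE\|V\eta-S_0V\xi\|^2\le\bar\delta'$. With $S=\langle\xi|\omega\rangle I+\langle\eta|\omega\rangle S_0$ we obtain
\[
V\omega=SV\xi+f,\qquad\|S\|\le\sqrt{2\gamma'},\qquad\EE\|f\|^2\le\bar\delta' .
\]
The operators $S$ and $Q$ act on different systems, so $QV\omega=SQV\xi+Qf$. By~\eqref{eq:Q} and the Cauchy--Schwarz inequality,
\[
\gamma^{-1/2}=\EE\langle V\omega|Q|V\omega\rangle\le\sqrt{40\,\gamma'\bar\delta}+\sqrt{36\,\gamma\bar\delta'}\le\sqrt{76\,(\gamma'\bar\delta+\gamma\bar\delta')}.\qedhere
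\]
\end{proof}

This proves~\eqref{eq:main}. Together with Theorems~\ref{thm:ach2} and~\ref{thm:ach1}, it gives~\eqref{eq:sym} and~\eqref{eq:pure}. For a qubit we obtain the whole region of parameters.

\begin{corollary}
There is a universal constant $C$ with the following property. Let $\gamma,\gamma'\ge2$ and $\delta,\delta'\ge0$, and put $\kappa=\min\{\gamma,\gamma'\}(\gamma'\delta+\gamma\delta')$. A channel with qubit input, $\delta_\cA(\gamma)\le\delta$ and $\delta_{\cA^c}(\gamma')\le\delta'$ exists if $\kappa\ge C$, and does not exist if $\kappa<1/76$.
\end{corollary}

\begin{proof}
One of the two summands of $\kappa$ is at least $\kappa/2$. Apply Theorem~\ref{thm:ach1}, exchanging the two parties if necessary. The second claim is Theorem~\ref{thm:conv}.
\end{proof}

\subsection{R\'enyi divergences}\label{sec:renyi}

One of the converse bounds in~\cite{CHR} uses privacy only through the output diameter in $\chi^2=H_2$. Unlike pure privacy, this weaker property can hold on both sides. We determine all orders for which that happens.

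\begin{theorem}\label{thm:renyi}
Let $\alpha>1$. If $\alpha<3$, there is a channel with qubit input and separable output spaces such that
\[
\sup_{\rho,\sigma}H_\alpha(\cA(\rho)\|\cA(\sigma))<\infty\quad\text{and}\quad\sup_{\rho,\sigma}H_\alpha(\cA^c(\rho)\|\cA^c(\sigma))<\infty .
\]
If $\alpha\ge3$, there is no such channel in any input dimension $d\ge2$.
\end{theorem}

\begin{proof}
By~\eqref{eq:H} and Theorem~\ref{thm:conv}, the sum of the two suprema is at least
\[
\alpha\int_1^\infty\gamma^{\alpha-2}\big(\bar\delta_\cA(\gamma)+\bar\delta_{\cA^c}(\gamma)\big)d\gamma\ge\frac\alpha{76}\int_1^\infty\gamma^{\alpha-4}d\gamma,
\]
which diverges for $\alpha\ge3$.

For $\alpha<3$ choose $s\in(1,2)$ with $\alpha<1+2/s$. By~\eqref{eq:H}, it suffices to find a channel with $\cA^c=\cA$ and $\delta_\cA(\gamma)\lesssim\gamma^{-2/s}$ for all $\gamma\ge1$. In this proof constants may depend on $s$.

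Let $W^s$ be the $L^2$-Sobolev space of order $s$ on $\mathbb C=\mathbb R^2$. Because $s>1$, it satisfies $\|fg\|_{W^s}\lesssim\|f\|_{W^s}\|g\|_{W^s}$~\cite{Strichartz}. By duality, multiplication by $h\in W^s$ has norm $\lesssim\|h\|_{W^s}$ on $W^{-s}$. The point masses $k_z$ lie in $W^{-s}$, have constant norm, depend continuously on $z$, and satisfy $hk_z=h(z)k_z$. Take $B=B'=W^{-s}$ and
\[
V\psi=\int_{|z|\le1}\ell_\psi(z)\,k_z\otimes k_z\,d^2z,\qquad\ell_\psi(z)=c_0\psi_0+c_1\psi_1z .
\]
The integrals with $1$ and $z$ in place of $\ell_\psi$ are nonzero, as one sees by pairing with test functions. They are orthogonal by the symmetry $z\mapsto-z$. So suitable $c_0,c_1>0$ make $V$ an isometry, and clearly $\cA^c=\cA$.

Fix unit vectors $\psi,\phi$ and $0<r\le1$. Let $\theta$ be a smooth cutoff that equals $1$ for $|z|\le1$ and $0$ for $|z|\ge2$. If $\ell_\phi$ has no zero with $|z|\le3$, then $|\ell_\phi|\gtrsim1$ on the support of $\theta$. In that case $h=\theta\ell_\psi/\ell_\phi$ has bounded $W^s$ norm, and $V\psi=(I\otimes h)V\phi$.

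Otherwise $\ell_\phi(z)=c(z-z_0)$ with $|c|\asymp1$. Fix a smooth function $q$ that equals $1/z$ for $|z|\ge1$, and put
\[
h(z)=\frac{\theta(z)\ell_\psi(z)}{cr}\,q\Big(\frac{z-z_0}r\Big).
\]
The function $q$ is bounded, and its first and second derivatives are square integrable. Scaling gives $\|h\|_{W^1}\lesssim r^{-1}$ and $\|h\|_{W^2}\lesssim r^{-2}$, so $\|h\|_{W^s}\lesssim r^{-s}$ by interpolation. On the unit disc, $\ell_\psi-h\ell_\phi$ is bounded and vanishes for $|z-z_0|\ge r$. Hence $\|V\psi-(I\otimes h)V\phi\|\lesssim r^2$.

Lemma~\ref{lem:fact} now gives $\delta_\cA(Cr^{-2s})\lesssim r^4$ for a constant $C$ and all $r\le1$, as required.
\end{proof}

\subsection{Hypothesis testing by the environment}\label{sec:testing}

We use the notation of~\cite{CHR}. Thus $n^\star_{\rm B}(\rho,\sigma)$ is the number of copies needed for error $0.1$ under equal priors, and $n^\star_{\rm PF}(\rho,\sigma,\alpha,\beta)$ is the number needed for type-I error $\alpha$ and type-II error $\beta$. When $\beta=0$, a decision for $\rho$ excludes $\sigma$ with certainty.

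\begin{corollary}
For qubit inputs and every $\epsilon\ge0$,
\begin{align}
\sup_{\cA\in\LDP_\epsilon}\min_{\rho,\sigma}\ n^\star_{\rm B}(\cA^c(\rho),\cA^c(\sigma))&\asymp e^{\epsilon},\\
\sup_{\cA\in\LDP_\epsilon}\min_{\rho,\sigma}\ n^\star_{\rm PF}(\cA^c(\rho),\cA^c(\sigma),\tfrac18,0)&\asymp e^{2\epsilon}.
\end{align}
The upper bounds hold in every input dimension.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:conv} with $\gamma'=2$ gives two inputs and a test on $B'$ whose acceptance probabilities satisfy $p_1\ge2p_2+1/(152\gamma)$. By Chebyshev's inequality, counting acceptances on $O(1/p_1)$ copies distinguishes them. Conversely, for the channel~\eqref{eq:depol}, $n$ copies of any environment state have weight $(1-3p)^n$ on $|0\rangle^{\otimes n}$. They are therefore within trace distance $\sqrt{3pn}$ of this fixed state, which forces $n\gtrsim\gamma$.

For the second claim, consider the pairs of inputs with $E_{\gamma'}(\cA^c(\rho)\|\cA^c(\sigma))\ge1/(76\gamma^2)$. These sets are compact and decrease with $\gamma'$, and they are nonempty by Theorem~\ref{thm:conv}. So some pair has $E_\infty\ge1/(76\gamma^2)$. For the channel of Theorem~\ref{thm:ach1} with $\gamma'=2\gamma$, every pair has $E_\infty\lesssim\gamma^{-2}$. A test with $\beta=0$ must vanish on the support of $\cA^c(\sigma)^{\otimes n}$. Its least type-I error is therefore $(1-E_\infty)^n$, and both bounds follow.
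\end{proof}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:qubit}}\label{app:qubit}

\paragraph{Covariance.}
The operator $D_\psi$ is the creation operator of the mode $\psi$ plus the annihilation operator of the mode $\psi^\perp=(-\bar\psi_1,\bar\psi_0)$. For $U\in SU(2)$ we have $(U\psi)^\perp=U\psi^\perp$. The weights depend only on the boson number, so $M_{U\psi}=\Gamma(U)M_\psi\Gamma(U)^*$, where $\Gamma$ denotes second quantization. It follows that $\|M_\psi\|_2^2=Z\|\psi\|^2$ for a constant $Z$. The vacuum column alone gives
\begin{align}\label{eq:Z}
Z\ge e_0b_0\ge KL^3 .
\end{align}
By covariance and~\eqref{eq:orth}, we only need to compare $M_0=\mathsf e^{1/2}X\mathsf b^{1/2}$ with $M_1=\mathsf e^{1/2}Y\mathsf b^{1/2}$. Here $B$ is the column system and $B'$ the row system.

Let $|j,m\rangle\in B$ have occupation numbers $(j+m,j-m)$, where $|m|\le j$. Let $|j,m\rangle'\in B'$ have occupation numbers $(j+m,j+1-m)$, where $-j\le m\le j+1$. Then
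\begin{align}
X|j,m\rangle&=\sqrt{j+1+m}\,|j,m+1\rangle'+\sqrt{j-m}\,|j-1,m+1\rangle',\label{eq:X}\\
Y|j,m\rangle&=\sqrt{j+1-m}\,|j,m\rangle'-\sqrt{j+m}\,|j-1,m\rangle'.\label{eq:Y}
\end{align}
Each operator maps different sectors $m$ to orthogonal subspaces.

\paragraph{The receiver.}
Take $w=\sum_jw_j|j,m\rangle$, with $w_j=0$ outside $|m|\le j\le L$. The coefficients of $Yw$ are
\begin{align}\label{eq:rec}
y_j=\sqrt{j+1-m}\,w_j-\sqrt{j+1+m}\,w_{j+1}.
\end{align}
For $m\le0$ this gives $|w_j|\le|w_{j+1}|+|y_j|/\sqrt{j+1}$, which we iterate from $w_{L+1}=0$. For $m\ge1$ it gives $|w_{j+1}|\le|w_j|+|y_j|/\sqrt{j+1}$, which we iterate from $w_{m-1}=0$. In both cases,
\[
\max_j|w_j|^2\le\Big(\sum_j\frac{|y_j|}{\sqrt{j+1}}\Big)^2\le\Big(\sum_j\frac1{\pi_j}\Big)\sum_je_j|y_j|^2\le2L\,\|\mathsf e^{1/2}Yw\|^2 .
\]
By~\eqref{eq:X}, the $j$-th coefficient of $Xw$ has squared modulus at most $4(j+1)\max_i|w_i|^2$. Since $\sum_j\pi_j\le2K$, we get $\|\mathsf e^{1/2}Xw\|^2\le16KL\,\|\mathsf e^{1/2}Yw\|^2$. Thus $M_0^*M_0\le16KL\,M_1^*M_1$, which is the first claim.

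\paragraph{The environment.}
Write $h_i=L+1-i$, and let $\mathsf c$ act on the $i$-th level of $B'$ as $c_i=(i+1)b_i=\beta_ih_i^2/(i+1)$. By~\eqref{eq:X} and~\eqref{eq:Y}, the operator $X\mathsf bX^*+Y\mathsf bY^*$ is diagonal with entries $(2i+1)b_i+(2i+3)b_{i+1}$, where $b_{L+1}=0$. The $b_i$ decrease, so $X\mathsf bX^*\le4\mathsf c$.

We shall construct an approximate right inverse $G:B'\to B$ of $Y$ such that, with $F=I-YG$,
\begin{align}\label{eq:goal}
\|\mathsf b^{-1/2}G\mathsf c^{1/2}\|^2\le16L^2,\qquad\|\mathsf e^{1/2}F\mathsf c^{1/2}\|_2^2\le33 .
\end{align}
The identity $\mathsf c^{1/2}=YG\mathsf c^{1/2}+F\mathsf c^{1/2}$ then gives $\mathsf c\le32L^2\,Y\mathsf bY^*+2F\mathsf cF^*$. Consequently
\[
M_0M_0^*\le128L^2\,M_1M_1^*+8\,\mathsf e^{1/2}F\mathsf cF^*\mathsf e^{1/2}.
\]
The last term has trace at most $264$, so~\eqref{eq:Z} completes the proof.

It remains to define $G$, which we do sector by sector. For $m\le0$ the system~\eqref{eq:rec} is square and triangular, and we take its exact inverse. Then $G_{ji}=0$ for $j>i$, and $G_{ji}^2\le1/(i+1)$ for $j\le i$. Hence
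\[
\sum_{i,j}\frac{c_i}{b_j}G_{ji}^2\le\sum_{j\le i}\frac{b_i}{b_j}\le4L^2 .
\]

Now let $m\ge1$. We set the column $i=L$ of $G$ to zero. Over all $L+1$ such sectors, this contributes $(L+1)e_Lc_L\le1$ to the second quantity in~\eqref{eq:goal}.

For $m-1\le i<L$, solve~\eqref{eq:rec} upwards, with $y_i=1$ and all other $y_j=0$, ignoring the boundary condition at $L+1$. The solution $g$ vanishes for $j\le i$. For $j\ge i$ it satisfies
\begin{align}\label{eq:g}
(j+1+m)\,g_{j+1}^2=\prod_{l=i+1}^j\frac{l+1-m}{l+m}\le\Big(\frac{i+1}{j+1}\Big)^m .
\end{align}
The inequality uses $\frac{l+1-m}{l+m}\le1-\frac m{l+1}\le(\frac l{l+1})^m$. We restore the boundary condition with a cutoff:
\[
G_{ji}=\chi_jg_j,\qquad\chi_j=1-\frac{(j-i)(j-i-1)}{h_i(h_i-1)} .
\]
Here $\chi_i=\chi_{i+1}=1$ and $\chi_{L+1}=0$. For $i<j\le L$ we have
\[
0\le\chi_j\le\frac{2h_j}{h_i},\qquad0\le\chi_j-\chi_{j+1}\le\frac{4(j-i)}{h_i^2} .
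\]

For $j>i$, \eqref{eq:g} gives $g_j^2\le2(i+1)/(j+1)^2$, and therefore $c_iG_{ji}^2/b_j\le8\beta_i$. Since $\sum_i\beta_i=2L$, the sum over $i,j$ is at most $16L^2$ in each sector. The norm of a direct sum is the largest norm of its blocks, so the first bound in~\eqref{eq:goal} holds.

Substituting into~\eqref{eq:rec}, the only nonzero entries in column $i$ of $F$ are
\[
F_{ji}=-\sqrt{j+1+m}\,(\chi_j-\chi_{j+1})\,g_{j+1},\qquad i<j\le L .
\]
In these rows $e_j=1/(j+1)$. The right side of~\eqref{eq:g} sums over $m\ge1$ to $(i+1)/(j-i)$. Hence all these columns together contribute at most
\[
\sum_{i<j}e_jc_i\,\frac{i+1}{j-i}\,\frac{16(j-i)^2}{h_i^4}
=16\sum_i\frac{\beta_i}{h_i^2}\sum_{j=i+1}^L\frac{j-i}{j+1}
\le\frac{16}{L+1}\sum_i\beta_i\le32 .
\]
We used that the inner sum has fewer than $h_i$ terms, each at most $h_i/(L+1)$. This proves the second bound in~\eqref{eq:goal}.\qed

\subsection{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

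The matrix $\mathsf K$ is invertible because $\mathsf K_J=I$, and all its entries lie in $[1,5]$. The common root gives $\EE\,\psi(x)\overline{\psi(y)}\ge1$ for all leaves $x,y$. Therefore
\[
\EE\|M_\psi\|_2^2=\sum_{x,y}\mathsf K_{xy}^2\,\EE\,\psi(x)\overline{\psi(y)}\ge n^2 .
\]
For the second claim, note that orthonormal $\psi,\phi$ give independent fields $\psi(\cdot)$ and $\phi(\cdot)$, whose law does not depend on $d$. Below, $p$ is a positive integer, and $\lesssim_p$ allows dependence on $p$ only.

\paragraph{Multipliers.}
For a function $h$ on the leaves put $T_h=\mathsf K^{-1/2}\operatorname{diag}(h)\mathsf K^{1/2}$. The columns of $\mathsf K^{1/2}$ have squared norm at most $5$, so
\begin{align}\label{eq:res}
\|M_\psi-M_\phi T_h\|_2\le5\sum_{x\text{ leaf}}|\psi(x)-\phi(x)h(x)| .
\end{align}
Suppose $g=\sum_xg_x1_x$, with $x$ running over a level $l\ge0$, and put $\cE=\sum_x|g_x|^2$. Then
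\[
\operatorname{diag}(g)\,\mathsf K_t\operatorname{diag}(g)^*\le\cE\,\mathsf K_{\max\{t,l\}} .
\]
For $t\ge l$ this follows from $|g_x|^2\le\cE$, and for $t<l$ from the Cauchy--Schwarz inequality. The coefficients in $\mathsf K$ sum to at most $5$, so summing over $t$ gives
\begin{align}\label{eq:mult}
\|T_g\|^2\le5\cdot2^{(J-l)/2}\,\cE .
\end{align}
We will take $h$ to be $\psi/\phi$, truncated where $\phi$ is small.

\paragraph{Counting small values.}
Let $\Phi(z)=(1+|z|^2)^{-2}$. For $0\le k\le l\le J$ put $N_{l,k}=\sum_{x\text{ at level }l}\Phi(2^k\phi(x))$. We claim that
\begin{align}\label{eq:count}
\|N_{l,k}\|_{L^p}\le5p\,2^{J+l-2k}.
\end{align}
Mark $p-1$ nodes at level $l$, all their ancestors and the root, and condition on the Gaussians at the marked nodes. Suppose that the first unmarked ancestor of $x$ is at level $t$. Then $\phi(x)$ has conditional density at most $4^t/\pi$. Since $\int\Phi=\pi$, the conditional mean of $\Phi(2^k\phi(x))$ is at most $\min\{1,4^{t-k}\}$. There are at most $2^{J+l}$ such $x$ for $t=0$, and at most $p\,2^{l-t}$ for each $t\ge1$. Including the marked nodes, the conditional mean of $N_{l,k}$ is at most
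\[
2^{J+l-2k}+p+p\sum_{t\ge1}2^{l-t}\min\{1,4^{t-k}\}\le2^{J+l-2k}+4p\,2^{l-k}\le5p\,2^{J+l-2k}.
\]
Expanding $N_{l,k}^p$ and summing out one factor at a time proves~\eqref{eq:count}.

\paragraph{Truncation at a fixed scale.}
Let $q_s(z)=\bar z/\max\{|z|,s\}^2$, which equals $1/z$ for $|z|\ge s$. Fix $0\le j\le J$. For a node $x$ at level $l\ge0$ put
\[
h(x)=\psi(x)\,q_{s_l}(\phi(x)),\qquad s_l=2^{-\min\{l,j\}} .
\]
Let $T_j$ be the multiplier given by the values of $h$ on the leaves, and let $F_j=\|M_\psi-M_\phi T_j\|_2$. The summand in~\eqref{eq:res} is at most $4|\psi(x)|\Phi(2^j\phi(x))$. Conditioning on $\phi(\cdot)$, Minkowski's inequality and~\eqref{eq:count} give
\begin{align}\label{eq:F}
\|F_j\|_{L^4}\lesssim4^{J-j}.
\end{align}

To bound $T_j$ we telescope along the tree. Let $x'$ denote the parent of $x$, and put
\[
\cE_0=\sum_{x\text{ at level }0}|h(x)|^2,\qquad\cE_l=\sum_{x\text{ at level }l}|h(x)-h(x')|^2\quad(l\ge1).
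\]
Since $|q_1|\le1$, we have $\|\cE_0\|_{L^p}\lesssim_p2^J$. For $l\ge1$ write $z=\phi(x')$, $s=s_{l-1}$ and $\phi(x)=z+2^{-l}\zeta$, where $\zeta=\langle G_x|\phi\rangle$. The definition of $q_s$ gives
\[
|q_s(z)|^2\lesssim\frac1{|z|^2+s^2},\qquad|\nabla q_s(z)|\lesssim\frac1{|z|^2+s^2},\qquad|q_{s/2}(z)-q_s(z)|\lesssim\frac s{|z|^2+s^2}.
\]
Either $s_l=s$, or $s_l=s/2=2^{-l}$. Also $2^{-l}\le s$, so along the segment from $z$ to $\phi(x)$ the quantity $|\cdot|^2+s^2$ changes by a factor $O((1+|\zeta|)^2)$. It follows that
\[
|q_{s_l}(\phi(x))-q_s(z)|\lesssim\frac{2^{-l}(1+|\zeta|)^3}{|z|^2+s^2}.
\]
Combining this with $\psi(x)-\psi(x')=2^{-l}\langle G_x|\psi\rangle$, we obtain
\[
|h(x)-h(x')|^2\lesssim w_x\,4^{-l}\big(1+s^{-4}\Phi(z/s)\big),\qquad w_x=|\langle G_x|\psi\rangle|^2+|\psi(x)|^2(1+|\zeta|)^6 .
\]
The variables $w_x$ are independent of the field $\phi(\cdot)$ at level $l-1$, and $\|w_x\|_{L^p}\lesssim_p1$. Condition on that field, apply Minkowski's inequality, and use~\eqref{eq:count} at level $l-1$ with $k=\min\{l-1,j\}$. This gives
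\[
\|\cE_l\|_{L^p}\lesssim_p4^{-l}\big(2^{J+l}+2^{4k}\,2^{J+l-2k}\big)\lesssim2^{J+j-|l-j|},
\]
and the final bound also covers $l=0$. By~\eqref{eq:mult} and the triangle inequality,
\begin{align}\label{eq:T}
\big\|\,\|T_j\|\,\big\|_{L^{2p}}\lesssim_p\sum_{l=0}^J\Big(2^{(J-l)/2}\,2^{J+j-|l-j|}\Big)^{1/2}\lesssim\sqrt n\ 2^{-(J-j)/4}.
\end{align}

\paragraph{Choosing the scale.}
Put $T_{-1}=0$ and $F_{-1}=\|M_\psi\|_2$. By~\eqref{eq:res}, the bound~\eqref{eq:F} holds for $j=-1$ as well. Let $j_*$ be the largest $j\in\{-1,\dots,J\}$ with $\|T_j\|^2\le n$. If $j_*=j<J$, then $\|T_{j+1}\|^2>n$. Markov's inequality and~\eqref{eq:T} with $p=20$ therefore give $\Pr[j_*=j]\lesssim2^{-10(J-j)}$, and this is trivial for $j=J$. By Lemma~\ref{lem:fact}, the Cauchy--Schwarz inequality and~\eqref{eq:F},
\[
\EE\,E_{2n}(M_\psi M_\psi^*\|M_\phi M_\phi^*)\le2\,\EE F_{j_*}^2\le2\sum_{j=-1}^J\|F_j\|_{L^4}^2\Pr[j_*=j]^{1/2}\lesssim\sum_{i\ge0}2^{4i}\,2^{-5i}=2 .
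\]
This is the second claim.\qed

\end{document}
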